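# Wider Gaps, Near-Tight Lower Bounds: Distributed Diameter and Radius Below Ratio 5/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that approximating the diameter or the radius of an unweighted undirected network within a factor of $5/3-\varepsilon$ requires $\Omega(\sqrt n/\log^{5/2}n)$ rounds in the CONGEST model, for every constant $\varepsilon>0$. The bound holds for randomized algorithms that are allowed any constant additive error, on networks with $O(n)$ edges and constant diameter.

Ratio $3/2$ with additive error $1$ is achievable in $\widetilde O(\sqrt n+D)$ rounds, where $D$ is the diameter. Hence, when a constant additive error of at least $1$ is allowed, our bound is optimal up to logarithmic factors for every ratio in $[3/2,5/3)$. The best previous bound in this setting was $\Omega(n^{1/3}/\log n)$, for the diameter. For ratios strictly between $3/2$ and $5/3$, with the same additive error, we also determine the dependence on $D$: above a constant diameter, the complexity is $\widetilde\Theta(\sqrt{n/D}+D)$.

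The same technique raises the near-linear diameter and radius lower bounds of Abboud, Censor-Hillel, Khoury and Paz by a logarithmic factor. For exact computation on networks with $O(n\log n)$ edges, it gives the optimal bound $\Omega(n/\log n)$.

## 1 Introduction

We study how quickly a network can estimate its own diameter $D$ and radius $R$. We work in the CONGEST model, in which each link of an $n$-node network carries $O(\log n)$ bits per round. All networks in this paper are unweighted and undirected.

Lower bounds for these tasks usually come from two-party communication. If a function that needs $K$ bits of communication can be encoded in a graph whose two sides are joined by $|C|$ edges, then $\Omega(K/(|C|\log n))$ rounds are necessary. Abboud, Censor-Hillel, Khoury and Paz [ACKP19] encode $\widetilde\Omega(n)$ bits across a logarithmic cut, and conclude that a $(3/2-\varepsilon)$-approximation of the diameter needs $\Omega(n/\log^3n)$ rounds. (The notations $\widetilde O,\widetilde\Omega,\widetilde\Theta$ suppress polylogarithmic factors.) At ratio $3/2$, up to rounding, $O(\sqrt{n\log n}+D)$ rounds suffice [HPRW14]. The complexity at this ratio is posed as an open question in [ACKP19].

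The difficulty is that such a lower bound must withstand an additive error. The natural remedy is to stretch edges into long paths, but the nodes inside these paths also count towards the diameter, and they tend to destroy the gap. Grossman, Khoury and Paz [GKP20] control these nodes by using generalized polygons, and obtain $\Omega(n^{1/3}/\log n)$ rounds.

We control them with the *star-gadget*. We design a hypergraph and replace each hyperedge by a star with long legs. The distances between all nodes, including those inside the legs, are then governed by which hyperedges intersect. In particular, we can add routes by enlarging existing hyperedges, without creating new hyperedges that must themselves be reached. This lets us encode $k^2$ bits in $\widetilde O(k^2)$ nodes across a cut of $\widetilde O(k)$ edges, with a gap approaching $5/3$.

### 1.1 Contributions

An *$(\alpha,\beta)$-approximation* of a parameter $X$ is a value $\hat X$ with $X\le\hat X\le\alpha X+\beta$. All our lower bounds apply to randomized algorithms that succeed with probability $2/3$.

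**Diameter.** Our main result shows that the running time of [HPRW14] is optimal up to logarithmic factors, even for larger ratios.

**Theorem 1.** *Let $0<\varepsilon<2/3$ be a constant and let $0\le\beta\le\sqrt n$. Computing a $(5/3-\varepsilon,\beta)$-approximation of the diameter requires*
$$\Omega\left(\frac{\sqrt{n/(\beta+1)}}{\log^{5/2}n}\right)$$
*rounds, even on networks with $O(n)$ edges and diameter $O(\beta+1)$.*

This raises the exponent in [GKP20] from $1/3$ to $1/2$, for the same ratio. The case of interest is $\beta\ge1$. For $\beta=0$ on general graphs, [GKP20] already give $\Omega(n/\log n)$ rounds, by separating diameter $3$ from diameter $5$. That bound cannot extend to $(3/2,1)$-approximation, because of [HPRW14].

**Radius.** Ancona et al. [ACD+20] give an $\widetilde O(\sqrt n+D)$-round algorithm with ratio $3/2$ for the radius, and leave the complexity of ratios in $[3/2,2)$ open. We know of no earlier polynomial lower bound in this range for unweighted undirected networks of small diameter.

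**Theorem 2.** *Theorem 1 also holds for approximating the radius.*

**Dependence on the diameter.** Our bounds weaken as the graphs are stretched further. A small change to the known algorithm shows that this is unavoidable.

**Theorem 3.** *For every constant $0<\varepsilon\le1$, a $(3/2+\varepsilon,1)$-approximation of the diameter and of the radius can be computed in $O(\sqrt{n\log n/D}+D)$ rounds with high probability.*

**Corollary 1.** *Fix constants $3/2<\alpha<5/3$ and $\beta\ge1$. There is a constant $c$ such that, for all $c\le\Delta\le n/c$, the randomized complexity of $(\alpha,\beta)$-approximating the diameter or the radius of networks with $\Delta/c\le D\le\Delta$ is $\widetilde\Theta(\sqrt{n/\Delta}+\Delta)$.*

**Ratios below 3/2.** Theorems 1–3 of [ACKP19] give $\Omega(n/\log^2n)$ rounds for the exact diameter and radius of sparse networks, and $\Omega(n/\log^3n)$ rounds for a $(3/2-\varepsilon)$-approximation of the diameter. We gain a logarithmic factor in each.

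**Theorem 4.** *The following hold for both the diameter and the radius, on networks of constant diameter.*

1. *Exact computation requires $\Omega(n/\log n)$ rounds, even with $O(n\log n)$ edges.*
2. *For constants $0<\varepsilon<1/2$ and $\beta\ge0$, a $(3/2-\varepsilon,\beta)$-approximation requires $\Omega(n/\log^2n)$ rounds, even with $O(n)$ edges.*

The first item matches the $O(n/\log n+D)$-round algorithm for all-pairs distances [HFQ+16].

**Roadmap.** Section 2 fixes notation, and Section 3 develops the star-gadget. Section 4 proves Theorems 1 and 2. Section 5 proves Theorem 4, and Section 6 proves Theorem 3 and Corollary 1.

### 1.2 Additional Related Work

**Distributed distance computation.** Frischknecht, Holzer and Wattenhofer [FHW12] proved the first near-linear lower bound for the diameter, on dense graphs. From them we take the idea of a connection that is missing only when both players hold a $1$. Bringmann and Krinninger [BK18] recast the sparse construction of [ACK16, ACKP19] in terms of orthogonal vectors, and our graph in Section 5 is close to theirs. The gain in that section comes from storing $\log n$ input bits per vector. For the diameter this calls for the Tribes function, which [ACD+20] introduced to CONGEST lower bounds. The same paper implements the algorithms of [CGR16], obtaining ratio $2-2^{-j}$, up to an additive error, in $\widetilde O(n^{1/(j+1)}+D)$ rounds.

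**Sequential hardness.** Under the Strong Exponential Time Hypothesis, approximating the diameter of a sparse graph needs $n^{3/2-o(1)}$ time for ratios below $8/5$ [BRS+18], and even below $5/3$ [Li21]. See [DLV21] for larger ratios. These reductions index their extreme vertices by pairs, and route through vertices that retain one index and a short label. Our constructions borrow this pattern. In addition, they must place independent input bits on all pairs across a small cut, and keep the gap after stretching.

## 2 Preliminaries

### 2.1 Model and Graph Parameters

The network is a connected graph whose nodes have distinct identifiers in $[n]=\{1,\dots,n\}$. In each synchronous round, a node may send $O(\log n)$ bits to each neighbor. At the end, all nodes must know the output. We write $d(u,v)$ for distance and $e(u)=\max_v d(u,v)$ for eccentricity, so that $D=\max_u e(u)$ and $R=\min_u e(u)$.

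### 2.2 Communication Complexity

Let $\mathrm{CC}^R(f)$ be the randomized communication complexity of $f$ with error $1/3$, where Alice holds $x$ and Bob holds $y$. We use two known bounds.

- **Set-disjointness.** Strings $x,y\in\{0,1\}^K$ are *disjoint* if no coordinate equals $1$ in both. Deciding this needs $\Omega(K)$ bits [KS92, Raz92]. The bound holds even if $x\ne0$ is promised, since one coordinate can be fixed to $1$ in $x$ and to $0$ in $y$.
- **Tribes.** For $x,y\in\{0,1\}^{k\times\ell}$, let $\mathrm{TRIBES}(x,y)=\bigwedge_{i\in[k]}\bigvee_{h\in[\ell]}(x_{ih}\wedge y_{ih})$. This function needs $\Omega(k\ell)$ bits. The result originates in [JKS03]. For general $k$ and $\ell$ it is a case of the linear lower bound for constant-depth read-once formulas [JKR09, LS10].

### 2.3 Lower Bound Graphs

A *family of lower bound graphs* for $f$ and a graph predicate consists of connected graphs $G_{x,y}$ on a fixed node set $V_A\,\dot\cup\,V_B$, with a fixed cut $C=E(V_A,V_B)$. The edges inside $V_A$ depend only on $x$, and those inside $V_B$ only on $y$. The value of the predicate on $G_{x,y}$ must determine $f(x,y)$.

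**Theorem 5** (see [ACKP19, Section 2.4]). *Deciding the predicate on such a family requires $\Omega(\mathrm{CC}^R(f)/(|C|\log n))$ rounds.*

### 2.4 Separating Sets

The bit-gadget of [ACKP19] separates an index from one other index. We need to separate it from two, which a standard cover-free family does.

**Claim 1.** *For every $k\ge3$ there is a family $\mathcal P$ of $O(\log k)$ nonempty proper subsets of $[k]$ with the following property. For all $i\in[k]$ and $i',i''\in[k]\setminus\{i\}$, some $P\in\mathcal P$ contains $i$ and neither $i'$ nor $i''$.*

*Proof.* A uniformly random subset serves a given triple with probability at least $1/8$. With $\lceil25\ln k\rceil$ independent subsets, the probability that some triple is not served is at most $k^3\cdot k^{-25/8}<1$. The sets $\emptyset$ and $[k]$ serve no triple and can be discarded. ∎

We fix such a family for each $k$.

## 3 The Star-Gadget Construction

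We use the words *vertices* and *blocks* for hypergraphs, and *nodes* and *edges* for networks.

**Definition 1** (Split hypergraph). Alice has a vertex set $U_A$ and at least one block, where a block is a nonempty subset of $U_A$. Her vertices and blocks depend only on $x$. Bob has a set $U_B$ and blocks in the same way, depending only on $y$. The set $U_A\cap U_B$ of *ports* does not depend on the inputs.

The split hypergraph $H$ consists of all these vertices and blocks, and a set held by both players counts as two blocks. Distinct vertices are *neighbors* if they share a block, and $d_H$ is the resulting distance. We require $H$ to be connected and to have at least two vertices.

We say that $H$ has *size* at most $\sigma$ if, for each player and each input, the number of that player's vertices plus the total cardinality of that player's blocks is at most $\sigma$.

For an integer $q\ge1$, the network $G_q(H)$ is built as follows.

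1. Each player creates a node for each of his or her vertices, called a *copy* of the vertex. The two copies of each port are joined by an edge. These edges form the cut.
2. For each block $F$, its owner creates a *star*. This is a new center node, joined to the owner's copy of each vertex of $F$ by a path of $q$ edges with new internal nodes.
3. Let $n$ be at least twice the largest number of nodes created so far by either player, on any input. Each player attaches leaves to the center of one of his or her stars, until $|V_A|=\lceil n/2\rceil$ and $|V_B|=\lfloor n/2\rfloor$. These leaves count as part of that star.

A player creates at most $q\sigma$ nodes in the first two steps, so every $n\ge2q\sigma$ is allowed. The network has at most $n+3q\sigma$ edges.

A node *belongs* to a block $F$ if it lies in the star of $F$ or is a copy of a vertex of $F$. Every node belongs to some block.

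**Lemma 1.** *Distances in $G_q(H)$ satisfy the following.*

1. *Copies of vertices $u$ and $v$ are at distance at least $2q\,d_H(u,v)$. A node that belongs to $F$ is at distance at least $2q\min_{u\in F}d_H(u,v)$ from every copy of $v$.*
2. *Let $F_1,\dots,F_m$ be blocks such that consecutive ones intersect. If $p$ belongs to $F_1$ and $p'$ belongs to $F_m$, then $d(p,p')\le2qm+m+1$. If they lie in the stars of these blocks, then $d(p,p')\le2qm+m-1$.*

*Proof.* Split a shortest path between two copies at the copies it visits. Each piece is either a cut edge, which joins copies of one vertex, or a traversal of a star, which has length $2q$ and joins copies of neighbors. This proves the first statement. For the second, a path from a node that belongs to $F$ visits a copy of a vertex of $F$ before any other copy.

For item 2, any two nodes of one star are within distance $2q$. Consecutive stars contain copies of a common vertex, and these copies are equal or adjacent. Finally, a node that belongs to a block but lies outside its star is adjacent to that star. ∎

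In particular, $G_q(H)$ is connected, and its diameter is $\Theta(q)$ whenever $H$ has constant diameter.

For the radius we glue two instances of the hypergraph along the intended centers, a device familiar from earlier radius lower bounds [AVW16, ACK16]. Let $Q\subseteq U_A\setminus U_B$ be a nonempty set of *candidates*, determined by $x$. The split hypergraph $2H$ consists of two instances of $H$, in which the two instances of each candidate are identified. The size and the number of ports at most double.

**Lemma 2.** *The network $G_q(2H)$ has the following properties.*

1. *Suppose that, for some candidate $s$, every block of $H$ contains a vertex $u$ with $d_H(s,u)\le m-1$. Then $R\le2qm+m+1$. If moreover every node lies in a star, then $R\le2qm+m-1$.*
2. *Suppose that for every block $F$ of $H$ there is a vertex $t$ such that*
$$d_H(u,s)+d_H(s,t)\ge\lambda\qquad\text{for all }u\in F\text{ and }s\in Q.\tag{1}$$
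*Then $R\ge2q\lambda$.*

*Proof.* In item 1, every block of $2H$ ends a sequence of at most $m$ blocks in which consecutive blocks intersect and the first contains $s$. The only copy of $s$ lies in the star of that first block, and Lemma 1(2) bounds its eccentricity.

For item 2, let a node belong to the block $F$ in one instance, and let $t'$ be the vertex $t$ in the other instance. A path in $2H$ from $u\in F$ to $t'$ contains a candidate $s$. Projecting the path onto $H$ shows that its length is at least $d_H(u,s)+d_H(s,t)\ge\lambda$. By Lemma 1(1), the node has eccentricity at least $2q\lambda$. ∎

## 4 Near-Tight Lower Bounds for Ratios Below 5/3

Both constructions reduce from set-disjointness on strings indexed by the *cells* $(i,j)$ of a $k\times k$ grid, with $k\ge3$. Unbarred symbols refer to rows and barred symbols to columns. The *mirror image* of a definition or an argument exchanges rows with columns, and barred symbols with unbarred ones.

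### 4.1 Diameter

We prove Theorem 1 through the following gap statement.

**Proposition 1.** *For every integer $2\le q\le n^{2/3}$, distinguishing $D\le6q+4$ from $D\ge10q$ requires $\Omega(\sqrt{n/q}/\log^{5/2}n)$ rounds, even on networks with $O(n)$ edges and diameter $\Theta(q)$.*

**The fixed hypergraph.** Write $*$ for the set $[k]$. In this subsection, $P$ ranges over $\mathcal P\cup\{*\}$. The ports are
$$o,\ a_i,\ r_{i,P},\ u_{i,P}\qquad\text{and}\qquad\bar o,\ \bar a_j,\ \bar r_{j,P},\ \bar u_{j,P}$$
for all $i,j\in[k]$ and all $P$. Alice also has two vertices $s_{ij}$ and $\bar s_{ij}$ for each cell. She holds the following blocks, for all $i,j$ and all unordered pairs $i\ne i'$ and $j\ne j'$:

$$
\begin{aligned}
S_{ij}&=\{s_{ij},a_i\}\cup\{r_{i,P}:j\in P\},\\
\bar S_{ij}&=\{\bar s_{ij},\bar a_j\}\cup\{\bar r_{j,P}:i\in P\},\\
M_{ii'}&=\{o,r_{i,*},r_{i',*}\}\cup\{u_{i,P}:i'\notin P\}\cup\{u_{i',P}:i\notin P\},\\
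\bar M_{jj'}&=\{\bar o,\bar r_{j,*},\bar r_{j',*}\}\cup\{\bar u_{j,P}:j'\notin P\}\cup\{\bar u_{j',P}:j\notin P\},\\
N_i&=\{a_i,o\},\qquad \bar N_j=\{\bar a_j,\bar o\}.
\end{aligned}
$$

Both players hold a block $I$ that consists of $o$, $\bar o$ and all the vertices $u_{i,P}$ and $\bar u_{j,P}$. These blocks place every vertex within distance $2$ of $o$ or $\bar o$. Hence $H$ is connected and has constant diameter on every input.

**Adding blocks according to $x$ and $y$.** The *switch blocks* of the cell $(i,j)$ are
$$W_{ij}=\{a_i,\bar a_j\},\qquad L_{ijP}=\{r_{i,P},\bar u_{j,P},o,u_{i,*}\},\qquad\bar L_{ijP}=\{\bar r_{j,P},u_{i,P},\bar o,\bar u_{j,*}\},$$
for all $P$. Alice holds them if $x_{ij}=0$, and Bob holds them if $y_{ij}=0$. They are therefore absent from $H$ exactly when $x_{ij}=y_{ij}=1$.

**Lemma 3.** *If $x$ and $y$ are disjoint, then for every two blocks $F,F'$ some block intersects both.*

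*Proof.* All switch blocks are present. Suppose first that $F=S_{ij}$. Call a vertex *reached* if it lies in a block that intersects $S_{ij}$. The following vertices are reached:

- $o$ and every $r_{i',*}$, through the blocks $M_{ii'}$, which contain $r_{i,*}\in S_{ij}$;
- every $\bar a_{j'}$, through $W_{ij'}$;
- every $\bar u_{j',P}$ with $j\in P$, through $L_{ij'P}$.

It suffices to find a reached vertex in $F'$.

| Type of $F'$ | Reached vertex in $F'$ |
|---|---|
| $M$, $N$, $L$, $I$ | $o$ |
| $S$ | a vertex $r_{i',*}$ |
| $\bar S$, $\bar N$, $W$ | a vertex $\bar a_{j'}$ |
| $\bar L$ | a vertex $\bar u_{j',*}$ |

The remaining type is $F'=\bar M_{j'j''}$. Name its indices so that $j''\ne j$, and use Claim 1 to choose $P$ with $j\in P$ and $j''\notin P$. Then $\bar u_{j',P}$ is reached and lies in $F'$.

The case $F=\bar S_{ij}$ is the mirror image. Now suppose that neither block has type $S$ or $\bar S$. Each of the two then contains $o$, contains $\bar o$, or has type $W$.

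- If neither has type $W$, then $I$ intersects both.
- If $F=W_{ij}$ and $F'$ contains $o$ or $\bar o$, take $N_i$ or $\bar N_j$, respectively.
- If $F=W_{ij}$ and $F'=W_{i'j'}$, take $W_{ij'}$. ∎

**Lemma 4.** *If $x_{gh}=y_{gh}=1$, then $d_H(s_{gh},\bar s_{gh})\ge5$.*

*Proof.* Assign levels to the vertices as follows.

| Vertex | Level | Vertex | Level |
|---|---|---|---|
| $s_{ij}$ | $0$ if $(i,j)=(g,h)$, else $2$ | $\bar s_{ij}$ | $5$ if $(i,j)=(g,h)$, else $3$ |
| $a_i$ | $1$ if $i=g$, else $3$ | $\bar a_j$ | $4$ if $j=h$, else $2$ |
| $r_{i,P}$ | $1$ if $i=g$ and $h\in P$, else $2$ | $\bar r_{j,P}$ | $4$ if $j=h$ and $g\in P$, else $3$ |
| $u_{i,P}$ | $3$ if $g\in P\setminus\{i\}$, else $2$ | $\bar u_{j,P}$ | $2$ if $h\in P\setminus\{j\}$, else $3$ |
| $o$ | $2$ | $\bar o$ | $3$ |

We show that the levels within each block of $H$ differ by at most $1$, which proves the lemma. This is clear for blocks whose levels all lie in $\{2,3\}$. Taking mirror images replaces each level $z$ by $5-z$, so it suffices to check the blocks that contain a vertex of level at most $1$. These vertices are $s_{gh}$, $a_g$, and $r_{g,P}$ with $h\in P$. They appear only in the following blocks.

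1. **$S_{gh}$.** The vertex $s_{gh}$ has level $0$, and all the others have level $1$.
2. **$S_{gj}$ with $j\ne h$, and $N_g$.** All levels lie in $\{1,2\}$.
3. **$M_{gi'}$.** The vertices $o,r_{g,*},r_{i',*}$ have levels in $\{1,2\}$. Every $u_{g,P}$ has level $2$. A vertex $u_{i',P}$ is included only if $g\notin P$, and then it has level $2$ as well.
4. **$W_{gj}$.** The switch blocks of $(g,h)$ are absent, so $j\ne h$. The two levels are $1$ and $2$.
5. **$L_{gjP}$ with $h\in P$.** Again $j\ne h$, so $h\in P\setminus\{j\}$ and $\bar u_{j,P}$ has level $2$. So do $o$ and $u_{g,*}$, while $r_{g,P}$ has level $1$. ∎

**Proof of Proposition 1 and Theorem 1.** If the strings are disjoint, Lemmas 3 and 1(2) show that $G_q(H)$ has diameter at most $6q+4$. Otherwise, Lemmas 4 and 1(1) show that its diameter is at least $10q$. We thus have a family of lower bound graphs for set-disjointness on $k^2$ bits.

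There are $O(k\log k)$ ports, and the size is $\sigma=O(k^2\log k)$. We can therefore choose $k=\Theta(\sqrt{n/(q\log n)})$ with $2q\sigma\le n$. The networks have $O(n)$ edges and diameter $\Theta(q)$. Theorem 5 gives a lower bound of
$$\Omega\left(\frac{k^2}{k\log k\cdot\log n}\right)=\Omega\left(\frac{\sqrt{n/q}}{\log^{5/2}n}\right)$$
rounds, which proves the proposition.

For the theorem, take $q=\lceil(\beta+7)/(6\varepsilon)\rceil\ge2$. Then
$$(5/3-\varepsilon)(6q+4)+\beta<10q-6\varepsilon q+7+\beta\le10q,$$
so a $(5/3-\varepsilon,\beta)$-approximation distinguishes the two cases. ∎

### 4.2 Radius

For Theorem 2, an intersection of the strings will create a good center. When the strings are disjoint, every node must be far from some other node.

**Proposition 2.** *Proposition 1 also holds for distinguishing $R\le6q+4$ from $R\ge10q$.*

**The fixed hypergraph.** We define a new hypergraph, in which $P$ ranges over $\mathcal P$ only. Row $i$ has *hubs* $a_i$ and $r_{i,P}$, *exits* $b_i$ and $u_{i,P}$, and a *terminal* $t_i$. Each unordered pair of distinct rows has a terminal $t_{ii'}$. The columns have the corresponding barred vertices. The hubs are the ports, and the exits and terminals belong to Bob.

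The fixed blocks are the following, together with their mirror images. Alice holds the first type, and Bob holds the other two.

- **(R1)** $M_{ii'}=\{r_{i,P},r_{i',P}:P\in\mathcal P\}$, for $i\ne i'$.
- **(R2)** $\{a_i,b_{i'}\}$, for $i\ne i'$.
- **(R3)** $T_i=\{t_i,b_i\}$, and $T_{ii'}=\{t_{ii'}\}\cup\{u_{i,P}:i'\notin P\}\cup\{u_{i',P}:i\notin P\}$ for $i\ne i'$.

**Adding blocks according to $x$ and $y$.** Assume $x\ne0$. Alice has a candidate $s_{ij}$ for every cell with $x_{ij}=1$. She holds the blocks (R4), and Bob holds (R5) and (R6).

- **(R4)** $\{s_{ij},a_i\}\cup\{r_{i,P}:j\in P\}$ and $\{s_{ij},\bar a_j\}\cup\{\bar r_{j,P}:i\in P\}$, if $x_{ij}=1$.
- **(R5)** $\{\bar a_j,b_i\}$ and $\{a_i,\bar b_j\}$, if $y_{ij}=1$.
- **(R6)** $\{\bar r_{j,P},u_{i,P}\}$, if $i\notin P$ or $y_{ij}=1$; and $\{r_{i,P},\bar u_{j,P}\}$, if $j\notin P$ or $y_{ij}=1$.

**Claim 2.** *$H$ is connected and has constant diameter.*

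*Proof.* Fix a candidate. By (R4) and (R1), all vertices $r_{i,P}$ and $\bar r_{j,P}$ are within distance $2$ of it, and every other candidate is a neighbor of one of these. Since $k\ge3$, the blocks (R2) and $T_i$ place all $a_i$, $b_i$ and $t_i$ within constant distance.

For each pair $i\ne i'$, some $P$ avoids both indices, so (R6) and $T_{ii'}$ connect $t_{ii'}$ to a vertex $\bar r_{j,P}$ in two steps. A vertex $u_{i,P}$ with $i\notin P$ is a neighbor of $\bar r_{j,P}$. If instead $i\in P$, it is a neighbor of $t_{ii'}$ for any $i'\notin P$. The mirror argument covers the remaining vertices. ∎

**Lemma 5.** *If $x_{gh}=y_{gh}=1$, then every block contains a vertex within distance $2$ of $s_{gh}$.*

*Proof.* All $r_{i,P}$ and $\bar r_{j,P}$ are within distance $2$. So is every $b_i$, through $a_g$ if $i\ne g$ and through $\bar a_h$ if $i=g$. The same holds for every $\bar b_j$. This covers all blocks except $T_{ii'}$ and its mirror image.

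Consider $T_{ii'}$. If $g\notin\{i,i'\}$, choose $P$ that contains $g$ and avoids $i$ and $i'$. Otherwise, say $g=i$, choose $P$ that contains $g$ and avoids $i'$. In both cases $u_{i,P}\in T_{ii'}$, and $\bar r_{h,P}$ is a neighbor of $s_{gh}$. The block $\{\bar r_{h,P},u_{i,P}\}$ is present, in the first case because $i\notin P$ and in the second because $y_{gh}=1$. The mirror image is handled in the same way. ∎

**Claim 3.** *Suppose $x$ and $y$ are disjoint, and let $s=s_{ij}$ be a candidate. Then:*

1. *every neighbor of $s$ is a hub of row $i$ or of column $j$, and every terminal is at distance at least $3$ from $s$;*
2. *$d_H(s,t_{ii'})\ge4$ for every $i'\ne i$;*
3. *$d_H(s,t_i)\ge5$.*

*The mirror statements hold for column $j$.*

*Proof.* Place the candidates, hubs, exits and terminals in layers $0,1,2,3$, respectively. Each block lies within two consecutive layers. Together with (R4), this gives item 1. For the other items, note that $y_{ij}=0$.

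A path of length $3$ from $s$ to $t_{ii'}$ must pass through a hub and then through an exit in $T_{ii'}$. By (R6) and (R4), the hub is $\bar r_{j,P}$ with $i\in P$, and the exit is $u_{i,P}$ or $u_{i',P}$. The first exit is impossible, since $i\in P$ and $y_{ij}=0$ mean that the block $\{\bar r_{j,P},u_{i,P}\}$ is absent. The second is impossible, since $i\in P$ means that $u_{i',P}\notin T_{ii'}$. This proves item 2.

The only neighbor of $t_i$ is $b_i$. Every other neighbor of $b_i$ is either $a_{i'}$ with $i'\ne i$, or $\bar a_{j'}$ with $y_{ij'}=1$ and hence $j'\ne j$. The neighbors of $a_{i'}$ are exits, hubs of row $i'$, and candidates in row $i'$. By item 1, none of these is $s$ or a neighbor of $s$, so $d_H(s,a_{i'})\ge3$. Likewise $d_H(s,\bar a_{j'})\ge3$, and item 3 follows. ∎

**Lemma 6.** *If $x$ and $y$ are disjoint, then for every block $F$ some vertex $t$ satisfies (1) with $\lambda=5$.*

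*Proof.* Let $u\in F$ and let $s$ be a candidate. We apply Claim 3 in three cases.

1. **$F$ has type (R1)**, say $F=M_{ii'}$. Take $t=t_{ii'}$. If $s$ lies in row $i$ or row $i'$, the sum in (1) is at least $1+4$. Otherwise it is at least $2+3$.
2. **$F$ has type (R3).** It contains only exits and terminals, so any terminal $t$ gives at least $2+3$.
3. **$F$ has another type.** There is then one row or column, say row $i$, such that every vertex of $F$ is a hub of row $i$, a candidate in row $i$, or an exit. Take $t=t_i$. If $s$ lies in row $i$, then $d_H(s,t)\ge5$. Otherwise $u$ is neither $s$ nor a neighbor of $s$, and the sum is at least $2+3$. ∎

**Proof of Proposition 2 and Theorem 2.** Consider $G_q(2H)$. If the strings intersect, Lemmas 5 and 2(1) give $R\le6q+4$. If they are disjoint, Lemmas 6 and 2(2) give $R\ge10q$. The diameter is $\Theta(q)$ by Claim 2. There are $O(k\log k)$ ports and the size is $O(k^2\log k)$, so choosing $k$ and $q$ as in Section 4.1 gives the same bounds. ∎

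## 5 Sharper Near-Linear Lower Bounds for Sparse Graphs

We now prove Theorem 4. The sparse constructions of [ACKP19] spend $\Theta(\log k)$ edges on each of $k$ indices, and store one input bit per index. We store $\ell=\lceil\log k\rceil$ bits per index at the same asymptotic cost.

**The fixed hypergraph.** The ports are $o$, $\bar o$, a vertex $c_P$ for each $P\in\mathcal P$, and a vertex $z_h$ for each $h\in[\ell]$. Both players hold the block of all ports. For each $i\in[k]$, Alice has a candidate $s_i$ and Bob has a vertex $t_i$.

**Adding blocks according to $x$ and $y$.** For $x,y\in\{0,1\}^{k\times\ell}$, Alice and Bob hold, respectively,
$$
\begin{aligned}
A_i&=\{s_i,o\}\cup\{c_P:i\in P\}\cup\{z_h:x_{ih}=1\},\\
B_i&=\{t_i,\bar o\}\cup\{c_P:i\notin P\}\cup\{z_h:y_{ih}=1\}.
\end{aligned}
$$
The hypergraph has constant diameter, and every node of $G_q(H)$ and of $G_q(2H)$ lies in a star.

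**Lemma 7.** *The diameter of $G_q(H)$ is at most $4q+1$ if $\mathrm{TRIBES}(x,y)=1$, and at least $6q$ otherwise. The radius of $G_q(2H)$ is at most $4q+1$ if $x$ and $y$ intersect, and at least $6q$ otherwise.*

*Proof.* By Claim 1, $A_i$ intersects $B_j$ whenever $i\ne j$. Hence all pairs of blocks intersect, except possibly the pairs $A_i,B_i$. Such a pair intersects exactly when $x_{ih}=y_{ih}=1$ for some $h$. Also, $d_H(s_i,t_j)\ge2$ for all $i,j$, and $d_H(s_i,t_i)\ge3$ if $A_i\cap B_i=\emptyset$. The statement about the diameter follows from Lemma 1.

If $x_{ih}=y_{ih}=1$, then $A_i$ intersects every block, and Lemma 2(1) applies to $s_i$ with $m=2$. If the strings are disjoint, we verify (1) with $\lambda=3$. For $F=A_i$ take $t=t_i$. The candidate $s_i$ gives at least $0+3$, and every other candidate gives at least $1+2$. The other blocks contain no candidate, so $t=t_1$ gives at least $1+2$. ∎

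**Proof of Theorem 4.** Both communication problems need $\Omega(k\log k)$ bits, and the cut has $O(\log k)$ edges. By Theorem 5, deciding either gap in Lemma 7 requires $\Omega(k/\log n)$ rounds.

For exact computation take $q=1$, so that the gap is $5$ versus $6$. Before padding, each player creates one node per vertex and one per block, which is $O(k)$ in total. We may therefore take $k=\Theta(n)$, and the network has $O(n\log n)$ edges.

For approximation take the constant $q=\lceil(\beta+2)/(4\varepsilon)\rceil$, so that $(3/2-\varepsilon)(4q+1)+\beta<6q$. The size is $O(k\log k)$, so we may take $k=\Theta(n/\log n)$, and the network has $O(n)$ edges. ∎

## 6 The Dependence on the Diameter

To prove Theorem 3, we run the sampling algorithm of [RV13, HPRW14] on a set of $O(n/D)$ nodes that is close to every node. Holzer and Wattenhofer [HW12] use such a set for $(1+\varepsilon)$-approximation. We rely on the fact that the distances from a set $A$ of sources to all nodes can be computed in $O(|A|+D)$ rounds [HW12, LP13]. A pipelined convergecast then gives the eccentricities of the sources within the same bound.

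**The algorithm.**

1. Build a BFS tree from node $1$, let $e_0$ be its depth, and set $\rho=\lfloor\varepsilon e_0/2\rfloor$. Group the nodes by depth modulo $\rho+1$, and count the groups by a pipelined convergecast. Let $Z$ consist of the root and a smallest group, and let $m=|Z|$.
2. Sample each node of $Z$ independently with probability $\pi=\min\{1,\sqrt{(\ln n)/m}\}$. Let $Y$ consist of the root and the sampled nodes.
3. Find a node $w$ that maximizes $h=d(w,Y)$, and run a BFS from $w$. Set $A=Y\cup\{w\}\cup\{z\in Z:d(w,z)<h\}$.
4. Compute $E=\max_{a\in A}e(a)$. Output $\hat D=(3E+1)/2+\rho$ and $\hat R=\min_{a\in A}e(a)$.

Since $D/2\le e_0\le2R$, we have $\rho\le\varepsilon R$ and $m\le1+n/(\rho+1)=O(n/D)$. Every node has a node of $Z$ within distance $\rho$, on its tree path to the root.

**Claim 4.** *Every node $v$ satisfies $d(v,A)\le(d(v,w)+1)/2+\rho$.*

*Proof.* We have $d(v,A)\le d(v,Y)\le h$, so assume $h>\rho$. On a shortest path from $w$ to $v$, let $p$ be the node at distance $\min\{h-1-\rho,\ d(w,v)\}$ from $w$. Choose $z\in Z$ within distance $\rho$ of $p$. Then $d(w,z)<h$, so $z\in A$. If $p=v$, the claim follows. Otherwise $d(v,A)\le d(v,w)-h+1+2\rho$, and we average this with $d(v,A)\le h$. ∎

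**Proof of Theorem 3.** Apply Claim 4 to a node $v$ of eccentricity $D$. Since $d(v,w)\le E\le D$,
$$D\le E+d(v,A)\le\hat D\le(3/2+\varepsilon)D+1/2.$$
Applying it to a node of eccentricity $R$ gives
$$R\le\hat R\le R+(R+1)/2+\rho\le(3/2+\varepsilon)R+1/2.$$

Steps 1–3 take $O(D)$ rounds, so it remains to bound $|A|$. By a Chernoff bound, $|Y|=O(\sqrt{m\log n}+\log n)$ with high probability. Let $\tau=\lceil3(\ln n)/\pi\rceil=O(\sqrt{m\log n}+\log n)$. If $m<\tau$, then $|A|\le\tau$. Otherwise, with probability at least $1-n^{-2}$, every node has a sampled node among the $\tau$ nodes of $Z$ closest to it, with ties broken by identifiers. No sampled node is at distance less than $h$ from $w$, so fewer than $\tau$ nodes of $Z$ are that close to $w$.

The total is $O(\sqrt{m\log n}+\log n+D)=O(\sqrt{n\log n/D}+D)$ rounds. ∎

With $\rho=0$, the same proof recovers the known $(3/2,1)$-approximation in $O(\sqrt{n\log n}+D)$ rounds.

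**Proof of Corollary 1.** The upper bound is Theorem 3. If $\Delta\le n^{1/3}$, the term $\sqrt{n/\Delta}$ dominates. Apply Propositions 1 and 2 with $q=\Theta(\Delta)$, chosen so that the diameter is at most $\Delta$. For large enough $c$, the diameter is at least $\Delta/c$ and $\alpha(6q+4)+\beta<10q$, as needed.

If $\Delta>n^{1/3}$, it suffices to prove $\Omega(\Delta)$. Take a path and attach all remaining nodes as leaves at one end, once with diameter $\Delta$ and once with diameter $\lfloor\Delta/4\rfloor$. With suitable identifiers, the other end of the path has the same view in both networks for $\Omega(\Delta)$ rounds. For large enough $c$, the two networks have disjoint ranges of valid outputs, for both parameters. ∎

## 7 Discussion

Fix a constant additive error of at least $1$, and consider networks whose diameter is bounded by a sufficiently large constant. Approximating the diameter or the radius then takes $\widetilde\Theta(n)$ rounds for ratios below $3/2$, and $\widetilde\Theta(\sqrt n)$ rounds for ratios in $[3/2,5/3)$. In the second range, a factor of $\log^3n$ still separates the upper and lower bounds.

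Our results do not cover ratios of $5/3$ and above. Ratio $7/4$ is achievable, up to an additive error, in $\widetilde O(n^{1/3}+D)$ rounds [ACD+20], so the exponent falls below $1/2$ somewhere in $[5/3,7/4]$. It remains open where this happens, and whether $n^{1/3}$ is optimal at ratio $7/4$.

## References

- [ACD+20] B. Ancona, K. Censor-Hillel, M. Dalirrooyfard, Y. Efron, V. Vassilevska Williams. Distributed distance approximation. arXiv:2011.05066, 2020.
- [ACK16] A. Abboud, K. Censor-Hillel, S. Khoury. Near-linear lower bounds for distributed distance computations, even in sparse networks. DISC 2016.
- [ACKP19] A. Abboud, K. Censor-Hillel, S. Khoury, A. Paz. Smaller cuts, higher lower bounds. arXiv:1901.01630, 2019.
- [AVW16] A. Abboud, V. Vassilevska Williams, J. Wang. Approximation and fixed parameter subquadratic algorithms for radius and diameter in sparse graphs. SODA 2016.
- [BK18] K. Bringmann, S. Krinninger. A note on hardness of diameter approximation. Information Processing Letters, 2018.
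- [BRS+18] A. Backurs, L. Roditty, G. Segal, V. Vassilevska Williams, N. Wein. Towards tight approximation bounds for graph diameter and eccentricities. STOC 2018.
- [CGR16] M. Cairo, R. Grossi, R. Rizzi. New bounds for approximating extremal distances in undirected graphs. SODA 2016.
- [DLV21] M. Dalirrooyfard, R. Li, V. Vassilevska Williams. Hardness of approximate diameter: now for undirected graphs. FOCS 2021.
- [FHW12] S. Frischknecht, S. Holzer, R. Wattenhofer. Networks cannot compute their diameter in sublinear time. SODA 2012.
- [GKP20] O. Grossman, S. Khoury, A. Paz. Improved hardness of approximation of diameter in the CONGEST model. DISC 2020.
- [HFQ+16] Q.-S. Hua, H. Fan, L. Qian, M. Ai, Y. Li, X. Shi, H. Jin. Brief announcement: A tight distributed algorithm for all pairs shortest paths and applications. SPAA 2016.
- [HPRW14] S. Holzer, D. Peleg, L. Roditty, R. Wattenhofer. Brief announcement: Distributed 3/2-approximation of the diameter. DISC 2014.
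- [HW12] S. Holzer, R. Wattenhofer. Optimal distributed all pairs shortest paths and applications. PODC 2012.
- [JKR09] T. S. Jayram, S. Kopparty, P. Raghavendra. On the communication complexity of read-once AC⁰ formulae. CCC 2009.
- [JKS03] T. S. Jayram, R. Kumar, D. Sivakumar. Two applications of information complexity. STOC 2003.
- [KS92] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM Journal on Discrete Mathematics, 1992.
- [Li21] R. Li. Settling SETH vs. approximate sparse directed unweighted diameter (up to (NU)NSETH). STOC 2021.
- [LP13] C. Lenzen, D. Peleg. Efficient distributed source detection with limited bandwidth. PODC 2013.
- [LS10] N. Leonardos, M. Saks. Lower bounds on the randomized communication complexity of read-once functions. Computational Complexity, 2010.
- [Raz92] A. Razborov. On the distributional complexity of disjointness. Theoretical Computer Science, 1992.
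- [RV13] L. Roditty, V. Vassilevska Williams. Fast approximation algorithms for the diameter and radius of sparse graphs. STOC 2013.
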